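# On the Role of Over-Coverage and Segment Length in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline reinforcement learning (RL) when the function classes describe one optimal policy and need not describe any other. Mao et al. (2024) showed that no sample size suffices for this problem, even under pushforward coverage. Their data, however, consist of single transitions and cover unreachable states. We remove both restrictions and determine how far the impossibility extends. For single transitions, it holds when the data distribution is the discounted occupancy of the uniform policy. For segments of $L$ consecutive transitions, coverage coefficient $C\ge8$, effective horizon $H\ge16$ and small accuracy $\epsilon$, let
$$\Lambda=\log\tfrac1\epsilon+C\log\Big(1+\tfrac HC\log\tfrac1\epsilon\Big),\qquad L^\star=\frac{\Lambda}{\log(e+\Lambda/C)}.$$
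Below a universal multiple of $L^\star$, the sample complexity is infinite. Above another universal multiple, it is $e^{\Theta(\Lambda)}$ up to a factor $C^2$, and this is attained with a policy class alone. For fixed $C$ and $\epsilon$, the critical length is therefore $\Theta(C\log H/\log\log H)$.

## 1 Introduction

*Offline reinforcement learning* seeks a good policy from logged data. In large state spaces, its guarantees rest on two kinds of conditions: the data must cover the relevant states, and the function classes must contain the relevant targets. *Completeness-type* conditions require one target for every member of some class (Chen & Jiang, 2019). *Realizability-type* conditions require a single target and are much easier to meet (Xie & Jiang, 2021; Zhan et al., 2022).

Mao et al. (2024) identified a limit of the second kind. Their learner receives two policies, one of which is optimal, together with two-element classes for the value function and the state transition kernel of that policy. The data satisfy the strong *pushforward coverage* of Xie & Jiang (2021). Nevertheless, no finite dataset yields a near-optimal policy.

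Two features restrict this result. The first, which its authors regard as the main weakness, is *over-coverage*: the data contain states that no policy can reach, and the supplied kernel is wrong on those states. The second is that each record is a single transition, whereas real logs contain consecutive steps. Long enough records always permit importance sampling (Kearns et al., 2000), so the impossibility must end at some length. Does it survive without over-coverage, and at what length does it end?

We answer both questions:

1. (Section 3) We construct Markov chains with bounded transition density whose long-run effect is large and whose effect over the first $L$ steps is exactly zero.

2. (Section 4) We strengthen the lower bound of Mao et al. in Theorem 1. The data's state distribution is the occupancy of a known policy, and the optimal policy's kernel is realized exactly at every state.

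   (a) Informal version of Theorem 1(a): with segments of length $L\lesssim L^\star$, no sample size suffices.

   (b) Informal version of Theorem 1(b): with segments of any length, $e^{\Omega(\Lambda)}$ segments are necessary.

3. (Section 5) We obtain impossibility results for data generated entirely by the uniform policy (Theorem 2). For single transitions, all six assumptions of Mao et al. are retained.

4. (Section 6) We prove a matching upper bound that uses no value, ratio or kernel class (Theorem 3). Hence $L^\star$ is the critical length up to universal constants, jointly in $C$, $H$ and $\epsilon$.

## 2 Preliminaries and Related Works

Appendix A collects the recurring notation.

### 2.1 Markov Decision Processes (MDPs)

We work with discounted MDPs $M=(\mathcal S,\mathcal A,P,R,\mu_0,\gamma)$ whose state spaces are finite but arbitrarily large. The effective horizon is $H:=1/(1-\gamma)$. Rewards lie in $[0,1-\gamma]$, so returns lie in $[0,1]$, as in the construction of Mao et al.

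For a policy $\pi$, we write $J_M(\pi)$ for its expected return from $\mu_0$, $d_{M,\pi}$ for its normalized discounted state-action occupancy, and $\mu_{M,\pi}$ for the state marginal of $d_{M,\pi}$. For stationary $\pi$, we write $Q_{M,\pi}$ for its value function and $P_{M,\pi}$ for its state transition kernel. A policy is *optimal* if its return equals $J_M^\star:=\max_\pi J_M(\pi)$.

### 2.2 Offline Policy Learning

The dataset consists of $N$ independent *segments*
$$(s_0,a_0,r_0,\dots,s_{L-1},a_{L-1},r_{L-1},s_L),$$
where $s_0\sim\mu^{\mathcal D}$ and the actions follow a behaviour policy $\pi_b$. We set $d^{\mathcal D}(s,a):=\mu^{\mathcal D}(s)\pi_b(a|s)$. The usual model of independent transitions is $L=1$. The learner may be randomized and may output any policy $\widehat\pi$, including a history-dependent one.

**Definition 1** (Pushforward coverage; Xie & Jiang, 2021). We say that $\mu^{\mathcal D}$ *$C$-covers* $M$ if $\mu_0\le C\mu^{\mathcal D}$ and $P(\cdot|s,a)\le C\mu^{\mathcal D}$ for all $(s,a)$.

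For an accuracy $\epsilon\in(0,1/2]$, we define
$$\ell:=\log(1/\epsilon),\qquad \Lambda:=\ell+C\log(1+H\ell/C),\qquad L^\star:=\frac{\Lambda}{\log(e+\Lambda/C)}.\tag{1}$$

### 2.3 General Function Approximation

Under pushforward coverage and a behaviour policy bounded away from zero, a class containing $Q^\star$ suffices for learning (Xie & Jiang, 2021). The value function of an optimal policy can differ from $Q^\star$, because that policy may act badly on states it never visits. The lower bounds discussed here exploit this difference.

With only a policy class, the closest positive result is that of Sekhari et al. (2021). When the policies' kernels have rank $d$, they extrapolate a return from the first $3d$ expected rewards. They also show that $(H/d)^{\Theta(d)}$ episodes are needed, using a class of $(H/d)^d$ policies. We borrow from them the extrapolation strategy and the use of a slowly advancing latent chain. Pushforward coverage does not bound the rank, however, and under it the necessary length grows with $H$.

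### 2.4 Lower Bounds in Offline RL

Theorem 1 of Mao et al. (2024) takes $L=1$, $C=8$, uniform $\pi_b$ and known rewards. It provides two-element classes for an optimal policy, its value function, and its kernel on reachable states. It also provides a model that is correct along that policy. For every $N$, it proves worst-case expected suboptimality at least $\gamma^2/8$.

The device of hiding a random partition in a large state space comes from Foster et al. (2022), and we use it as well. For policy-induced data, their lower bound is at most exponential in the all-policy concentrability coefficient, so it is finite at constant coverage. Jia et al. (2024) prove exponential lower bounds for policy *evaluation* from trajectories. They also show that evaluation without a realizable class is hard under pushforward coverage. Liu et al. (2026) prove hardness with $Q^\star$-realizability and completeness under partial coverage, using actions absent from the data.

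With interactive resets under pushforward coverage, policy learning needs $2^{\Omega(H)}$ episodes in the agnostic case (Krishnamurthy et al., 2025) and $\exp(\Theta(\sqrt H))$ with a realizable policy class (Li, 2026). These works use a separate covering distribution for each time step, whereas Definition 1 uses a single one. None of the results above locates a critical segment length under Definition 1.

## 3 Anatomy of Hidden Dynamics

Our hard instances contain a region whose states carry labels unknown to the learner. Entering the region biases the label by a function $g$. The label then evolves, and a function $f$ of it determines where the agent exits.

**Definition 2** (Hidden chain). A *hidden chain* $(\mathcal Z,\nu,K,f,g)$ consists of

- a finite set $\mathcal Z$ with a distribution $\nu$ whose entries are positive and rational,
- a Markov kernel $K$ with $\nu K=\nu$ and $K(z,z')\le\frac58C\nu(z')$ for all $z,z'$,
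- functions $f,g:\mathcal Z\to[-1,1]$ with mean zero under $\nu$.

With $\beta:=1-\frac{14}{5H}$, its *correlations* and its *discounted effect* are
$$c_t:=\sum_z\nu(z)g(z)(K^tf)(z),\qquad \Delta:=(1-\beta)\sum_{t\ge0}\beta^tc_t.$$

The optimal decision will depend on $\Delta$, while a segment can reveal only the correlations $c_t$ with $t<L$. This leads to the following question.

**Question 1.** *How many correlations can vanish while $\Delta$ remains large?*

A deterministic delay achieves only $O(C)$, since each of its labels needs mass $\Omega(1/C)$. We obtain more by cancellation. A slow cycle with $\Theta(C)$ labels has a large discounted effect and very small early correlations. A second, fast component transmits a signal of strength about $(C/L)^t$ at step $t$, which is enough to cancel those correlations exactly.

**Proposition 1.** *Let $C\ge8$, $H\ge16$ and $\epsilon\le10^{-8}$.*

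*(a) For every integer $1\le L\le L^\star/3000$, some hidden chain has $\Delta\ge\sqrt\epsilon/40$ and $c_t=0$ for all $t<L$.*

*(b) Some hidden chain has $\Delta\ge\sqrt\epsilon/40$ and $\sum_{t\ge0}2^{-t}|c_t|\le e^{-\Lambda/300}/25$.*

Appendix C gives the proof.

## 4 Lower Bounds without Over-Coverage

**Theorem 1.** *Let $C\ge8$, $H\ge16$ and $\epsilon\le10^{-8}$. Let $N,L$ be positive integers such that*
$$\text{(a) }\ L\le L^\star/3000,\qquad\text{or}\qquad\text{(b) }\ N\le e^{\Lambda/300}.$$
*Then there are a family $\mathcal M$ of MDPs sharing $(\mathcal S,\mathcal A,R,\mu_0,\gamma)$, a data distribution $d^{\mathcal D}$, classes $\Pi,\mathcal Q,\mathcal P_{\mathcal S}$ and a kernel $\widetilde P$ with the following properties.*

1. *The policy $\pi_b$ is uniform, and $\mu^{\mathcal D}$ $C$-covers every $M\in\mathcal M$. In particular, $\|d_{M,\pi}/d^{\mathcal D}\|_\infty\le2C$ for every policy $\pi$.*
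2. *The distribution $\mu^{\mathcal D}$ has full support, and one stationary policy $\pi_{\rm in}$ satisfies $\mu_{M,\pi_{\rm in}}=\mu^{\mathcal D}$ for all $M\in\mathcal M$.*
3. *$|\mathcal A|=|\Pi|=|\mathcal Q|=|\mathcal P_{\mathcal S}|=2$.*
4. *Every $M\in\mathcal M$ has an optimal policy $\xi(M)\in\Pi$ such that $Q_{M,\xi(M)}\in\mathcal Q$ and $\widetilde P=P_M$ on the support of $d_{M,\xi(M)}$.*
5. *$P_{M,\xi(M)}\in\mathcal P_{\mathcal S}$ for every $M\in\mathcal M$.*

*Every learner that receives $N$ segments of length $L$, together with any objects that do not depend on the choice of $M\in\mathcal M$, satisfies*
$$\max_{M\in\mathcal M}\Big(J_M^\star-\mathbb E\big[J_M(\widehat\pi)\big]\Big)>\epsilon .$$

Appendix D gives the proof.

### 4.1 Interpretation of Theorem 1

At $C=8$, Conditions 1 and 3–5 imply all six assumptions of Mao et al., with the same constants. Condition 2 excludes over-coverage. Condition 5 demands exact realizability at every state, which also sharpens their Corollaries 1 and 2.

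**Corollary 1.** *In Theorem 1, the learner may also receive, for any target determined by $\xi(M)$, $P_{M,\xi(M)}$, $R$, $\mu_0$, $\gamma$ and $d^{\mathcal D}$, a class of at most two elements that realizes it exactly. This includes the density ratio $d_{M,\xi(M)}/d^{\mathcal D}$.*

Indeed, the pair $(\xi(M),P_{M,\xi(M)})$ takes only two values in our family (Appendix D.2).

For fixed $C$ and $\epsilon$, we have $\Lambda\sim C\log H$ and $L^\star\sim C\log H/\log\log H$ as $H\to\infty$. Thus no fixed segment length works for all discount factors, even at $C=8$. When $C\ge H\ell$, the threshold is $\Theta(H\ell)$, the length used by ordinary importance sampling.

### 4.2 Limitation of the Lower Bound

The constants are not optimized. Unlike the theorem of Mao et al., ours also needs $\gamma$ bounded away from zero. Some such restriction is forced by Condition 2. The mass $b$ that $\mu^{\mathcal D}$ places outside the support of $\mu_0$ satisfies $b\le\gamma Cb$. If $\gamma<1/C$, then $\mu_0$ has full support, so $Q_{M,\xi(M)}=Q^\star_M$ and the result of Xie & Jiang (2021) applies.

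In addition, the policy $\pi_{\rm in}$ that reaches the start of a segment differs from the policy $\pi_b$ used within it. The next section addresses this.

## 5 On Data Generated Entirely by the Behaviour Policy

Suppose that $\pi_{\rm in}=\pi_b$, so that $d^{\mathcal D}=d_{M,\pi_b}$. A segment is then a window of a trajectory of the uniform policy, beginning at an independent geometric time.

**Theorem 2.** *For every $N$, the following hold with $\pi_{\rm in}=\pi_b$.*

*(a) Let $L=1$, $C=8$ and $\gamma\in[7/8,1)$. Some family satisfying Conditions 1–5 forces worst-case expected suboptimality at least $1/64$.*

*(b) Let $C,H,\epsilon,L$ be as in Theorem 1(a). Some family satisfying Conditions 1–4, with $\mathcal P_{\mathcal S}$ omitted, forces worst-case expected suboptimality greater than $\epsilon$.*

Appendix E gives the proof. Part (a) shows that over-coverage is unnecessary in the setting of Mao et al., at the price of a smaller constant and a restricted range of $\gamma$. We do not claim Condition 5 in part (b), nor an analogue of Theorem 1(b) with $\pi_{\rm in}=\pi_b$.

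## 6 On the Tightness of the Lower Bounds

**Theorem 3.** *Let $C\ge1$, $\gamma\in[0,1)$, $\epsilon\in(0,1/2]$, $\alpha\in(0,1)$ and $L_0:=\lceil220L^\star\rceil$. Suppose that $\mu^{\mathcal D}$ $C$-covers $M$, that $\pi_b\ge1/C_{\mathcal A}$, and that $\Pi$ is a finite class of stationary policies. If $L\ge L_0$ and*
$$N\ge2C^2C_{\mathcal A}^{2L_0}L_0^2\,e^{38\Lambda}\log(2L_0|\Pi|/\alpha),$$
*then a learner using only the data, $\Pi$, $\mu_0$, $d^{\mathcal D}$ and the numerical parameters returns, with probability at least $1-\alpha$, a policy with $J_M(\widehat\pi)\ge\max_{\pi\in\Pi}J_M(\pi)-\epsilon$.*

The learner estimates the first $L_0$ expected rewards of each policy and extrapolates. Coverage bounds the Hilbert–Schmidt norm of each policy's kernel by $\sqrt C$. This allows a regularized determinant to take the place of the characteristic polynomial in Sekhari et al. (2021). The guarantee is statistical, and we make no claim about running time.

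Let $N^\star(L)\in\mathbb N\cup\{\infty\}$ be the least sample size at which some learner has expected suboptimality at most $\epsilon$ on all families satisfying Conditions 1–5.

**Corollary 2.** *For $C\ge8$, $H\ge16$ and $\epsilon\le10^{-8}$,*
$$N^\star(L)=\infty\quad\text{if }L\le\max\{1,L^\star/3000\},$$
$$e^{\Lambda/300}\le N^\star(L)\le C^2e^{O(\Lambda)}\quad\text{if }L\ge440L^\star.$$
*The same bounds hold if we assume only two actions, Condition 1, and a two-element policy class containing an optimal policy.*

Realizing the value function, density ratio and kernel of an optimal policy therefore changes neither the order of the critical length nor these sample bounds. Appendix F proves both statements.

## 7 Conclusion

The failure of single-policy realizability under pushforward coverage requires neither unreachable states nor single-step data. It persists until segments reach length $\Theta(L^\star)$, and beyond that length a policy class alone permits learning. We leave open the leading constant of the threshold, and the threshold when Condition 5 and $\pi_{\rm in}=\pi_b$ are imposed together.

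## A Notations

| Symbol | Meaning |
|---|---|
| $H,\ \eta,\ \beta$ | $1/(1-\gamma)$, $\ (1-\gamma)/\gamma$, $\ 1-14/(5H)$ |
| $\ell,\ \Lambda,\ L^\star$ | defined in (1), with natural logarithms |
| $c_t,\ \Delta$ | correlations and discounted effect of a hidden chain |
| $\delta_s$ | point mass at state $s$ |
| $\mathrm{TV}$ | total variation distance |
| $\lVert\cdot\rVert_F$ | Frobenius norm |

## B Helper Lemmas

**Lemma 1.** *Let $S_t\sim\mathrm{Bin}(t,p)$, $b\in(0,1)$ and $\rho=bp/(1-b+bp)$. Then $(1-b)\sum_{t\ge0}b^t\,\mathbb P(S_t=j)=(1-\rho)\rho^j$ for all $j\ge0$.*

*Proof.* The generating function of the left side is $\frac{1-b}{1-b(1-p+pz)}=\frac{1-\rho}{1-\rho z}$. ∎

For a square complex matrix $B$, let $E(B):=\det(I-B)e^{\operatorname{tr}B}$. This is the classical Hilbert–Carleman determinant (Simon, 2005, Chapter 9).

**Lemma 2.** *We have $|E(B)|\le e^{\|B\|_F^2/2}$. If $B$ has spectral radius at most $1$ and $|z|=\rho<1$, then $|E(zB)|\ge(1-\rho)^{\|B\|_F^2}$.*

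*Proof.* Let $\lambda_i$ be the eigenvalues of $B$. Then $E(B)=\prod_i(1-\lambda_i)e^{\lambda_i}$, and Schur triangularization gives $\sum_i|\lambda_i|^2\le\|B\|_F^2$. The first claim follows from
$$|1-\lambda|^2=1-2\Re\lambda+|\lambda|^2\le e^{-2\Re\lambda+|\lambda|^2}.$$
For $|\lambda|\le1$, the second follows from
$$\log\big|(1-z\lambda)e^{z\lambda}\big|=-\Re\sum_{k\ge2}(z\lambda)^k/k\ge|\lambda|^2\log(1-\rho).\qquad∎$$

## C Proof of Proposition 1

### C.1 Parameters

Define
$$h=\frac{\beta}{1-\beta},\qquad m_0=\Big\lfloor\frac{3C+8}{32}\Big\rfloor,\qquad \tau=\min\{\ell/8,\,m_0\},$$
$$m=\min\{m_0,\lfloor h\tau\rfloor\},\qquad x=\frac{h\tau}{m},\qquad p=\frac1x.$$
Since $H\ge16$, $C\ge8$ and $\ell\ge18$, we have
$$h\ge H/4\ge4,\qquad C/22\le m_0\le C/8,\qquad1\le\tau\le m,\qquad x\ge1.$$
Moreover, $x\le2$ whenever $m<m_0$.

**Lemma 3.** *If $\ell\ge C\log H$, then $\Lambda\le3\ell$. Otherwise, $\Lambda\le132\,m\log(ex)$.*

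*Proof.* From $1+Hy\le He^y$ we get $\Lambda\le2\ell+C\log H$. This gives the first claim, and it gives $\Lambda\le3C\log H$ in the second case.

If $\tau=m_0$, then $m=m_0$ and $x=h$. Hence $3C\log H\le66m\log(4x)\le132m\log(ex)$.

If $\tau=\ell/8$, then $\ell\le8m$ and $H\ell\le32mx$, so
$$\Lambda\le8m+C\log(1+32mx/C).$$
For $m<m_0$, the last term is at most $32mx\le64m$. For $m=m_0$, it is increasing in $C\le22m$, so it is at most $22m\log(1+32x/22)\le22m\log(ex)$. ∎

### C.2 Structure of the Chain

The chain has two closed components. Its free parameters are $\lambda\in[0,1]$ and $\theta_0,\dots,\theta_L\in[-1,1]$.

**Slow component.** Take the cycle $\mathbb Z_n$ with $n=4m-1$, and give each label mass $3/(5n)$. The chain advances by one with probability $p$ and otherwise stays. Let
$$A_-=\{0,\dots,m-1\},\quad A_+=\{m,\dots,2m-1\},\quad A_\star=\{3m-1,\dots,4m-2\}.$$
Set $g=\lambda(\mathbf 1_{A_+}-\mathbf 1_{A_-})$ and $f=\mathbf 1_{A_\star}-m/n$ on this component. Since $n\le3C/8$, we have $K/\nu\le5n/3\le5C/8$.

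**Fast component.** Take labels $(j,\varsigma)\in\{0,\dots,L\}\times\{\pm1\}$, each of mass $1/(5(L+1))$. Let $q=\min\{1,C/(16(L+1))\}$.

- With probability $q$, the chain moves from $(j,\varsigma)$ to $(j+1,\varsigma)$ if $j<L$, and to position $0$ with a fresh uniform sign if $j=L$.
- With probability $1-q$, it moves to a uniform label of this component.

Set $g(j,\varsigma)=\varsigma\mathbf 1\{j=0\}$ and $f(j,\varsigma)=\varsigma\theta_j$. Here $K/\nu\le5(L+1)q+5/2\le5C/8$.

Both components are doubly stochastic, and $f,g$ sum to zero on each. Thus Definition 2 is satisfied.

Let $a_t$ be the contribution of the slow component to $c_t$. In the fast component, paths on which the sign has been redrawn contribute zero. Therefore
$$c_t=a_t+\frac{2q^t\theta_t}{5(L+1)}\quad(t\le L),\qquad c_t=a_t\quad(t>L).\tag{2}$$

**Lemma 4.** *With $S_t\sim\mathrm{Bin}(t,p)$,*
$$|a_t|\le\frac\lambda5\,\mathbb P(S_t\ge m)\qquad\text{and}\qquad(1-\beta)\sum_{t\ge0}\beta^ta_t\ge\frac{\lambda e^{-2\tau}}{20}.$$

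*Proof.* Let $\phi(j)$ count the $z\in A_+$ with $z+j\in A_\star$ modulo $n$. Since $g$ sums to zero and $A_-=A_+-m$,
$$a_t=\frac{3\lambda}{5n}\,\mathbb E\big[\phi(S_t)-\phi(S_t-m)\big].$$
We have $0\le\phi\le m\le n/3$, and $\phi(j)=0$ for $-m\le j<m$. This proves the first bound.

Apply Lemma 1 with $b=\beta$, for which $\rho=m/(m+\tau)$. Shifting the index in the second term gives
$$(1-\beta)\sum_t\beta^ta_t=\frac{3\lambda}{5n}(1-\rho)(1-\rho^m)\sum_{j\ge0}\rho^j\phi(j).$$
The last sum is at least
$$\sum_{z\in A_+}\sum_{y\in A_\star}\rho^{y-z}=\rho^m\Big(\frac{1-\rho^m}{1-\rho}\Big)^2.$$
Now $e^{-\tau}\le\rho^m\le1/(1+\tau)\le1/2$ and $n(1-\rho)\le4\tau$. The discounted sum is therefore at least $3\lambda e^{-\tau}/(160\tau)$. The claim follows from $\tau\le e^{\tau-1}$ and $3e/160>1/20$. ∎

### C.3 Proof of Part (a)

Since $L\le L^\star/3000\le\Lambda$,
$$\Phi:=L\log(e+L/C)\le\Lambda/3000.\tag{3}$$

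**Case 1: $\ell\ge C\log H$.** Take $\lambda=0$, $\theta_L=1$ and all other $\theta_t=0$. By (2), only $c_L$ is nonzero, and
$$\Delta=\frac{28}{25H}\cdot\frac{(\beta q)^L}{L+1}.$$
We have $\beta\ge0.8$, $L+1\le2^L$ and $1/q\le32(e+L/C)$. The second factor is thus at least $[80(e+L/C)]^{-L}\ge e^{-6\Phi}$. Also $H\le e^{\ell/8}$, and $\Phi\le\ell/1000$ by (3) and Lemma 3. Hence $\Delta\ge e^{-\ell/2}=\sqrt\epsilon$.

**Case 2: $\ell<C\log H$.** Let $u=\mathbb P(S_L\ge m)$. We claim that
$$\frac{L+1}{2}\,q^{-L}u\le1\qquad\text{and}\qquad8e^{2\tau}u\le1.\tag{4}$$
If $L<m$, then $u=0$. Otherwise put $k=L/m\ge1$. By (3) and Lemma 3,
$$m\le L\le\Phi\le\tfrac{132}{3000}\,m\log(ex).$$
This forces $x>e$. Consequently $m=m_0\ge C/22$ and $\log(ex)\le2\log x$. It follows that
$$L\log(164k)\le L\log(3608L/C)\le10\Phi\le\Lambda/300\le m\log x.$$
Using $ek\le e^k$, we obtain
$$u\le\binom Lmp^m\le(ek/x)^m\le e^L(164k)^{-L}\le(60k)^{-L}.$$
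Since $C\ge8m$, we have $q\ge1/(4k)$, so $\frac{L+1}2q^{-L}\le(4ek)^L$. Also $8e^{2\tau}\le(8e^2)^m\le60^L$. This proves (4).

Now take $\lambda=e^{-\ell/4}$, $\theta_L=0$, and
$$\theta_t=-\frac{5(L+1)}{2q^t}\,a_t\qquad(t<L).$$
Lemma 4 and (4) give $|\theta_t|\le1$. By (2), $c_t=0$ for $t<L$ and $c_t=a_t$ for $t\ge L$. Since $\tau\le\ell/8$,
$$\Delta\ge\frac{\lambda e^{-2\tau}}{20}-\frac{\lambda u}{5}\ge\frac{\lambda e^{-2\tau}}{40}\ge\frac{\sqrt\epsilon}{40}.\qquad∎$$

### C.4 Proof of Part (b)

Take $\lambda=e^{-\ell/4}$ and a fast component of any length with all $\theta_t=0$. Then $c_t=a_t$, and Lemma 4 gives $\Delta\ge\sqrt\epsilon/20$. Lemma 4 and Lemma 1 with $b=1/2$ give
$$\sum_t2^{-t}|c_t|\le\frac{2\lambda}{5}(1+x)^{-m}\le\frac1{25}\exp\Big(-\frac\ell8-\frac m2\log(ex)\Big).$$
The last step uses $e^{-\ell/8}\le1/10$ and $(1+x)^2\ge ex$. In both cases of Lemma 3, the exponent is at most $-\Lambda/264$. ∎

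## D Proof of Theorem 1

Fix the hidden chain from part (a) or (b) of Proposition 1, according to the case of the theorem. Note that $0<\Delta\le1$, and that $\eta=(1-\gamma)/\gamma\le1/15$.

### D.1 MDP Structures

**State space and action space.** Let $\mathcal S=\{\mathfrak s,X,Y\}\cup\mathcal I$, $\mathcal A=\{1,2\}$ and $\mu_0=\delta_{\mathfrak s}$. The set $\mathcal I$ is large, and every $\nu(z)|\mathcal I|$ is an integer.

A *labelling* is a map $\sigma:\mathcal I\to\mathcal Z$ with $|\sigma^{-1}(z)|=\nu(z)|\mathcal I|$ for all $z$. For a distribution $\zeta$ on $\mathcal Z$, let $\zeta^\sigma$ be the law obtained by drawing $z\sim\zeta$ and then a uniform state of $\sigma^{-1}(z)$. In particular, $\nu^\sigma=\mathrm{Unif}(\mathcal I)$.

**Transition kernel.** Each labelling defines an MDP $M_\sigma$:

| State | Action 1 | Action 2 |
|---|---|---|
| $\mathfrak s$ | $\delta_{\mathfrak s}$ | $(1-14\eta)\delta_{\mathfrak s}+14\eta\,((1-g)\nu)^\sigma$ |
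| $Y$ | $\delta_Y$ | $(1-14\eta)\delta_Y+14\eta\,((1+g)\nu)^\sigma$ |
| $X$ | $\delta_X$ | $\delta_X$ |
| $s\in\sigma^{-1}(z)$ | $\delta_Y$ | $(1-\frac{9\eta}5)K(z,\cdot)^\sigma+\frac\eta5(1+f(z))\delta_X+\frac\eta5(8-f(z))\delta_Y$ |

The MDP $M_0$ uses the same table with $f=g=0$ and $K(z,\cdot)=\nu$, so it involves no labelling. The family $\mathcal M$ consists of $M_0$ and all $M_\sigma$.

**Reward.** Every member has reward $R=(1-\gamma)(2+\tilde r)/3\in[0,1-\gamma]$, where
$$\tilde r(X,2)=1,\qquad\tilde r(Y,2)=-2,\qquad\tilde r(\mathfrak s,2)=-1+\Delta/2,$$
and $\tilde r=0$ elsewhere.

### D.2 Function Classes and Data Distribution

**Function classes.** Let $\pi_1$ always take action 1. Let $\pi_2$ take action 1 at $Y$ and action 2 elsewhere. Set
$$\Pi=\{\pi_1,\pi_2\},\qquad\xi(M_\sigma)=\pi_1,\qquad\xi(M_0)=\pi_2.$$
Lemma 5 below shows that $\xi(M)$ is optimal.

The reward of $\pi_1$ is constant, so $Q_{M,\pi_1}=R+2\gamma/3$ in every member. Its kernel is also the same in every member. We may therefore take
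$$\mathcal Q=\{Q_{M_0,\pi_1},Q_{M_0,\pi_2}\},\qquad\mathcal P_{\mathcal S}=\{P_{M_0,\pi_1},P_{M_0,\pi_2}\},\qquad\widetilde P=P_{M_0}.$$
Since $d_{M,\pi_1}$ is concentrated on $(\mathfrak s,1)$, Conditions 3–5 hold.

**Data distribution.** Let $\pi_b$ be uniform, and let
$$\mu^{\mathcal D}=\tfrac18(\delta_{\mathfrak s}+\delta_X+\delta_Y)+\tfrac58\mathrm{Unif}(\mathcal I).$$
The ratios $P/\mu^{\mathcal D}$ and $\mu_0/\mu^{\mathcal D}$ are at most $8$ outside $\mathcal I$. On $\mathcal I$, they are at most $\frac85\max\{2,5C/8\}=C$. The state distribution of any policy at any time is thus at most $C\mu^{\mathcal D}$, which gives Condition 1.

Let $\pi_{\rm in}$ take action 2 on $\mathcal I$ and act uniformly elsewhere. Its state occupancy is the unique solution of
$$\eta(\mu-\mu_0)=\mu P_{M,\pi_{\rm in}}-\mu.\tag{5}$$
At $\mu=\mu^{\mathcal D}$, both sides equal $-7\eta/8$ at $\mathfrak s$, and $\eta/8$ at each of $X$ and $Y$. On $\mathcal I$, the identity $\nu K=\nu$ shows that the right side is
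$$\tfrac{7\eta}8\big((1-g)\nu\big)^\sigma+\tfrac{7\eta}8\big((1+g)\nu\big)^\sigma-\tfrac{9\eta}8\nu^\sigma=\tfrac{5\eta}8\mathrm{Unif}(\mathcal I).$$
This equals the left side. The same calculation applies to $M_0$, which proves Condition 2.

### D.3 From Learning to Testing

**Lemma 5.** *For every policy $\pi$, the number $\omega(\pi):=d_{M,\pi}(\mathfrak s,2)$ lies in $[0,1/15]$ and does not depend on $M$. The policy $\xi(M)$ is optimal in $M$, and*
$$J^\star_{M_0}-J_{M_0}(\pi)\ge\frac\Delta6\Big(\frac1{15}-\omega(\pi)\Big),\qquad J^\star_{M_\sigma}-J_{M_\sigma}(\pi)\ge\frac\Delta6\,\omega(\pi).$$

Let $\mathbb P_0$ be the law of the dataset under $M_0$. Let $\mathbb P_1$ be its law under $M_\sigma$ for a uniformly random labelling $\sigma$.

**Lemma 6.** *If $|\mathcal I|$ is large enough, then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/10$.*

The statistic $\psi=15\,\omega(\widehat\pi)$ lies in $[0,1]$ and depends only on the data and the learner's own randomness. By Lemmas 5 and 6, the worst-case expected suboptimality is at least
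$$\frac{\Delta}{180}\big(1-\mathbb E_0\psi+\mathbb E_1\psi\big)\ge\frac\Delta{180}\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big)\ge\frac{\Delta}{200}\ge\frac{\sqrt\epsilon}{8000}>\epsilon.$$
This proves Theorem 1. ∎

### D.4 Proof of Lemma 5

The state $\mathfrak s$ is never re-entered, and the history up to leaving it has the same law in all members. Hence $\omega=\omega(\pi)$ does not depend on $M$. The flow equation at $\mathfrak s$ reads $\mu_{M,\pi}(\mathfrak s)=1-14\omega$. Since $\omega\le\mu_{M,\pi}(\mathfrak s)$, we get $\omega\le1/15$, with equality for $\pi_2$.

In $M_\sigma$, put $\bar f=(1-\beta)\sum_t\beta^tK^tf$ and $\Delta_M=\Delta$. In $M_0$, put $\bar f=0$ and $\Delta_M=0$. Define
$$U(\mathfrak s)=U(Y)=0,\qquad U(X)=1,\qquad U(s)=\frac{1+\bar f(\sigma(s))}{14}\ge0\quad(s\in\mathcal I).$$
Telescoping gives $3J_M(\pi)-2=\mathbb E_{d_{M,\pi}}[\mathrm{res}]$, where
$$\mathrm{res}(s,a):=\tilde r(s,a)+H\big(\gamma\,\mathbb E_{s'\sim P_M(\cdot|s,a)}[U(s')]-U(s)\big).$$
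The residuals are as follows.

| State | Action 1 | Action 2 |
|---|---|---|
| $\mathfrak s$ | $0$ | $\Delta/2-\Delta_M$ |
| $Y$ | $0$ | $\Delta_M-1$ |
| $X$ | $-1$ | $0$ |
| $s\in\mathcal I$ | $-HU(s)$ | $0$ |

The first two rows use $H\gamma\eta=1$ and the fact that $U$ has mean $(1\mp\Delta_M)/14$ under the two entry distributions. The last row uses $\gamma(1-9\eta/5)=\beta$, $\gamma\eta/5=(1-\beta)/14$, and $\bar f=(1-\beta)f+\beta K\bar f$.

All residuals other than the one at $(\mathfrak s,2)$ are nonpositive. Hence $3J_{M_0}(\pi)-2\le\omega\Delta/2$, with equality for $\pi_2$. Likewise $3J_{M_\sigma}(\pi)-2\le-\omega\Delta/2$, with equality for $\pi_1$, which has $\omega=0$. The lemma follows. ∎

### D.5 Proof of Lemma 6

The *skeleton* of a dataset is obtained by replacing each state of $\mathcal I$ with the symbol $\mathcal I$. Rewards are functions of the skeleton.

**Removing state identities.** Under $M_\sigma$, the joint law of the skeleton and the labels does not depend on $\sigma$. Given the skeleton, the labels and $\sigma$, the observed states of $\mathcal I$ are independent and uniform in their label classes. There are at most $N(L+1)$ of them, so some state repeats with probability at most
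$$\chi:=\frac{N^2(L+1)^2}{2|\mathcal I|\min_z\nu(z)}.$$
After averaging over $\sigma$, their law is invariant under permutations of $\mathcal I$. Given no repetition, they therefore form a uniformly random tuple of distinct states.

Thus $\mathbb P_1$ is within $\chi$ of the law obtained by filling its skeleton with uniformly random distinct states. The same holds for $\mathbb P_0$, under which these states are independent and uniform given the skeleton. Consequently,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le N\cdot\mathrm{TV}_{\rm sk}+2\chi,\tag{6}$$
where $\mathrm{TV}_{\rm sk}$ is the distance between the skeleton laws of one segment. Choose $|\mathcal I|$ so that $2\chi\le1/20$.

**Comparing skeletons.** A *visit* is a maximal run of states in $\mathcal I$. Its *age* is the number of transitions made within it so far.

The first label of a visit is drawn afresh, and neither the actions nor the probability of remaining in $\mathcal I$ depend on the label. Given the skeleton so far, the current label under $M_\sigma$ therefore has law

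- $\nu$, if the visit began at the start of the segment;
- $((1\mp g)\nu)K^t$, if the visit was entered from $\mathfrak s$ or $Y$, respectively, and has age $t$.

The conditional mean of $f$ is $0$ in the first situation and $\mp c_t$ in the second. Hence the conditional laws of the next skeleton symbol under $M_0$ and $M_\sigma$ can differ only when action 2 is taken during an entered visit. At age $t$, their distance is $\eta|c_t|/5$.

In case (a), every transition has age less than $L$, so $\mathrm{TV}_{\rm sk}=0$.

In case (b), couple the two skeletons maximally, one step at a time. The probability that they ever differ is at most the expected sum, under $M_0$, of the one-step distances. Each entry is followed at once by absorption in $X$ with probability $\eta/10$. The expected number of entries is therefore at most $10/\eta$, even along an infinite trajectory. Since action 1 ends a visit, each visit takes action 2 at age $t$ with probability at most $2^{-t-1}$. Thus
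$$N\cdot\mathrm{TV}_{\rm sk}\le N\cdot\frac{10}\eta\sum_t2^{-t-1}\frac{\eta|c_t|}5=N\sum_t2^{-t}|c_t|\le\frac1{25}.$$
In both cases, (6) is at most $1/10$. ∎

## E Proof of Theorem 2

### E.1 Part (a)

**MDP structures.** Keep the states, the initial distribution and the action-1 transitions of Appendix D. A labelling now assigns $+1$ to half of $\mathcal I$ and $-1$ to the other half. Put $\kappa=(4\gamma-3)/(2\gamma)\in(0,1/2]$. In $M_\sigma$, action 2 acts as follows.

- From $\mathfrak s$, move to a uniform state of $\sigma^{-1}(-1)$ with probability $4\eta$, and otherwise stay.
- From $Y$, move to a uniform state of $\sigma^{-1}(+1)$ with probability $4\eta$, and otherwise stay.
- From $s\in\mathcal I$, move to $X$ with probability $\kappa(1+\sigma(s))$, and otherwise to $Y$.
- From $X$, stay.

In $M_0$, both entries are uniform on $\mathcal I$, and the probability of moving to $X$ is $\kappa$. Rewards are as in Appendix D.1 with $\Delta=1$, except that $\tilde r(X,2)=1/(4\gamma\kappa)\le1$. Define $\Pi,\xi,\mathcal Q,\mathcal P_{\mathcal S},\widetilde P$ as in Appendix D.2.

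**Data distribution.** Let
$$\mu^{\mathcal D}=\tfrac13\delta_{\mathfrak s}+\tfrac13\delta_Y+\tfrac{4\gamma-3}3\delta_X+\tfrac{4(1-\gamma)}3\mathrm{Unif}(\mathcal I).$$
We check (5) for the uniform policy. Both sides equal $-2\eta/3$ at $\mathfrak s$ and $\eta(4\gamma-3)/3$ at $X$. The inflow to $\mathcal I$ is uniform and has mass $4\eta/3=(1+\eta)\mu^{\mathcal D}(\mathcal I)$, so (5) holds on $\mathcal I$. It then holds at $Y$, because both sides sum to zero.

The states $\mathfrak s,X,Y$ each have mass at least $1/6$, and on $\mathcal I$ we have $P/\mu^{\mathcal D}\le6/\gamma<8$. This gives Conditions 1 and 2.

**Testing.** Repeat Appendix D.4 with $U(X)=1/(4\gamma\kappa)$. On $\mathcal I$, take $U(s)=(1+\sigma(s))/4$ in $M_\sigma$ and $U(s)=1/4$ in $M_0$. The residual table is unchanged, with $\Delta=1$. The flow equation now gives $\omega\le1/5$, with equality for $\pi_2$. Hence $\xi(M)$ is optimal, and the argument of Appendix D.3 gives the lower bound $(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1))/60$.

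A single transition has the same skeleton law in every member, because a uniform state of $\mathcal I$ has a uniform label. By (6), $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/20$ for large $|\mathcal I|$. The bound is thus at least $19/1200>1/64$. ∎

### E.2 Part (b)

Use Appendix D in case (a), with one change: on $\mathcal I$, action 1 has the same transitions as action 2.

Then $\pi_b$ and $\pi_{\rm in}$ have the same kernel, so $\mu_{M,\pi_b}=\mu^{\mathcal D}$. Coverage is unaffected, and $Q_{M,\pi_1}=R+2\gamma/3$ still holds. The residual $-HU(s)$ becomes $0$, so Lemma 5 remains valid.

In Appendix D.5, both actions now have one-step distance $\eta|c_t|/5$ at age $t$ of an entered visit. This is zero for $t<L$, so Lemma 6 remains valid. Appendix D.3 then gives the claim. ∎

## F Proofs of Section 6

A *$C$-covered chain* is a tuple $(\mu,\mu_0,P,r)$ on a finite set, where $\mu$ is a positive distribution, $\mu_0\le C\mu$ is a distribution, $P$ is a Markov kernel with $P(s,\cdot)\le C\mu$, and $r$ takes values in $[0,1]$. Its *expected rewards* are $y_t=\mu_0^\top P^tr$, and its *value* is $(1-\gamma)\sum_t\gamma^ty_t$.

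**Lemma 7.** *Let $\delta=e^{-19\Lambda}/L_0$. If the expected rewards of two $C$-covered chains differ by at most $\delta$ for all $t<L_0$, then their values differ by at most $\epsilon/2$.*

### F.1 Proof of Theorem 3 and Corollary 2

Restrict to the support of $\mu^{\mathcal D}$. Each $\pi\in\Pi$ defines a $C$-covered chain with $\mu=\mu^{\mathcal D}$, kernel $P_{M,\pi}$ and reward $r(s)=H\sum_a\pi(a|s)R(s,a)$. The value of this chain is $J_M(\pi)$.

For $t<L_0$, let $\widehat y_t(\pi)$ be the average over segments of
$$\frac{\mu_0(s_0)}{\mu^{\mathcal D}(s_0)}\prod_{j=0}^t\frac{\pi(a_j|s_j)}{\pi_b(a_j|s_j)}\cdot Hr_t.$$
This variable has mean $y_t(\pi)$ and lies in $[0,CC_{\mathcal A}^{L_0}]$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all $L_0|\Pi|$ estimates are within $\delta/2$ of their means.

For each $\pi$, the learner selects any $C$-covered chain whose first $L_0$ expected rewards are within $\delta/2$ of the estimates. It lets $\widehat J(\pi)$ be the value of that chain, or $0$ if no such chain exists. It outputs a maximizer of $\widehat J$.

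On the event above, the true chain is feasible, and Lemma 7 gives $|\widehat J(\pi)-J_M(\pi)|\le\epsilon/2$ for all $\pi\in\Pi$. This proves Theorem 3.

The lower bounds in Corollary 2 follow from Theorems 1 and 2(a). For the upper bound, apply Theorem 3 with accuracy $\epsilon/2$, $\alpha=\epsilon/2$ and $C_{\mathcal A}=|\Pi|=2$. Halving $\epsilon$ at most doubles $\Lambda$ and $L^\star$. Since $L_0=O(\Lambda)$, the sample size is $C^2e^{O(\Lambda)}$. ∎

### F.2 A General Bound

**Lemma 8.** *Let $x_t$ be the difference between the expected rewards of two $C$-covered chains. Suppose that $|x_t|\le\delta$ for $t<L$, where $L\ge64C$ is an integer. Then, for every $T>0$ and every integer $0\le t\le T$,*
$$|x_t|\le2e^C(1+T/C)^{2C}\Big(Le^{4C}\delta+(44C/L)^{L/2}\Big).$$

*Proof.* **Matrix representation.** For the first chain, put $W=\operatorname{diag}(\mu)$ and
$$B_1=W^{1/2}PW^{-1/2},\qquad v_1=W^{-1/2}\mu_0,\qquad u_1=W^{1/2}r.$$
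Then $y_t=v_1^\top B_1^tu_1$, $\|v_1\|_2^2\le C$ and $\|u_1\|_2^2\le1$. Moreover,
$$\|B_1\|_F^2=\sum_{s,s'}\mu(s)\frac{P(s,s')^2}{\mu(s')}\le C.$$
Define $B_2,v_2,u_2$ in the same way for the second chain. Let $B=\operatorname{diag}(B_1,B_2)$, $v=(v_1,-v_2)$ and $u=(u_1,u_2)$. Then $B$ has spectral radius $1$, and
$$x_t=v^\top B^tu,\qquad\|B\|_F^2\le2C,\qquad\|uv^\top\|_F^2\le4C.$$

**An entire numerator.** For $|z|<1$, let $G(z)=\sum_tx_tz^t=v^\top(I-zB)^{-1}u$. Let $D(z)=E(zB)$, with $E$ as in Lemma 2. The matrix determinant lemma gives
$$E(zB+uv^\top)=e^{x_0}D(z)\big(1-G(z)\big).$$
Therefore $F:=DG$ extends to the entire function $D(z)-e^{-x_0}E(zB+uv^\top)$.

By Lemma 2, $|D(z)|\le e^{C|z|^2}$. Since $|x_0|\le1$ and $C\ge1$, for $|z|\ge1$ we also have
$$|F(z)|\le e^{C|z|^2}+e^{1+2C|z|^2+4C}\le e^{8C|z|^2}.$$

**Taylor coefficients.** Write $D_j$ and $F_j$ for the Taylor coefficients at zero. Cauchy's estimate on $|z|=2$ gives $\sum_j|D_j|\le2e^{4C}$. For $j<L$, it follows that
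$$|F_j|=\Big|\sum_{i\le j}D_ix_{j-i}\Big|\le2e^{4C}\delta.$$
Cauchy's estimate on $|z|=\sqrt{L/(16C)}\ge2$ gives $\sum_{j\ge L}|F_j|\le2(16eC/L)^{L/2}$. Hence
$$\sup_{|z|\le1}|F(z)|\le2\Big(Le^{4C}\delta+(44C/L)^{L/2}\Big).$$

**Division.** Let $\rho=T/(T+C)$. On $|z|=\rho$, Lemma 2 gives $|D(z)|\ge(1+T/C)^{-2C}$. Apply Cauchy's estimate to $G=F/D$ on this circle. The claim follows because $\rho^{-t}\le(1+C/T)^T\le e^C$. ∎

### F.3 Proof of Lemma 7

Let $T=3H\ell$. The terms with $t\ge T$ contribute at most $\gamma^T\le\epsilon^3\le\epsilon/4$ to the difference of the values. It remains to show that $|x_t|\le\epsilon/4$ for $t<T$.

**Case 1: $H\ell<C$.** Here $H\ell\log2\le\Lambda\le2C$, so $L^\star\ge H\ell/3$ and $L_0\ge T$. Thus $|x_t|\le\delta\le\epsilon/4$ for $t<T$.

**Case 2: $H\ell\ge C$.** Put $w=\Lambda/C\ge\log2$. Then $e+w\le5w$, and
$$\frac{L_0}{44C}\ge\frac{5w}{\log(e+w)}\ge\frac{e+w}{\log(e+w)}\ge\sqrt{e+w}.$$
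In particular, $L_0\ge64C$, and
$$(44C/L_0)^{L_0/2}\le(e+w)^{-L_0/4}\le e^{-55\Lambda}.$$
We also have $C\le3\Lambda/2$ and $(1+T/C)^{2C}\le(1+H\ell/C)^{6C}\le e^{6\Lambda}$. Lemma 8 now gives
$$|x_t|\le2e^{8\Lambda}\big(e^{-13\Lambda}+e^{-55\Lambda}\big)\le4e^{-5\Lambda}\le4\epsilon^5\le\epsilon/4.\qquad∎$$
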